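# Bin Packing with Additive Error $OPT^{1-\delta}$ Is P-Hard

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

The Karmarkar–Karp algorithm packs bins within a polylogarithmic additive error in polynomial time. We show that even a far weaker guarantee cannot be met in NC unless P = NC. For every fixed $0<\delta<1$ it is P-complete, under logspace reductions, to distinguish lists of $n$ pieces that fit into $n/3$ bins from lists that need more than $n/3+n^{1-\delta}$ bins even fractionally. This holds when all sizes lie between $1/4$ and $1/2$ and have a common denominator at most $n$.

For sizes of logarithmic bit length, asymptotic ratio $1+\varepsilon$ can be reached in parallel time polynomial in $1/\varepsilon$ and $\log n$. We prove that the exponent of $1/\varepsilon$ can be made arbitrarily small if and only if circuits of size $S$ can be evaluated in parallel time $O(S^{\theta})$ for every $\theta>0$.

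The main step is a polynomial-size linear system for circuit evaluation that stays sound when its equations are violated by an inverse polynomial amount. It also shows that packing and covering linear programs with $N$ variables, and matrix games with $N$ strategies, are P-hard to solve to accuracy $N^{-\delta}$.

## 2. Introduction

A bin-packing instance $I$ is a list of $n$ pieces with sizes in $(0,1]$. We take the sizes to be multiples of $1/C$ for a given integer $C$. We write $OPT(I)$ for the least number of unit bins that hold the pieces, and $LIN(I)$ for the value of the configuration linear program, in which a bin pattern may be used a fractional number of times. All parallel algorithms below use polynomially many processors. NC is the class of problems they solve in polylogarithmic time.

Fernandez de la Vega and Lueker [5] achieved asymptotic ratio $1+\varepsilon$ for every fixed $\varepsilon$. Karmarkar and Karp [12] made the running time polynomial in $1/\varepsilon$. They also obtained additive error $O(\log^2 OPT)$, and a range of faster algorithms with error about $OPT^{\alpha}$, $0<\alpha<1$. Later work reduced the running time (see [9]) and brought the error down to $O(\log OPT)$ [8]. Constant additive error was recently shown to be NP-hard [15], and so was error $o(\log^* OPT)$ [3].

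Each algorithm of [12] consists of simple combinatorial steps around a linear programming subroutine. We ask whether something as powerful as that subroutine is necessary, or whether sorting, grouping and similar parallel steps could reach the same accuracy. Anderson, Mayr and Warmuth [1] obtained asymptotic ratio $11/9$ in NC and proved that computing the First Fit Decreasing packing is P-complete. Their hardness result concerns one heuristic. We know of no earlier one that applies to every algorithm meeting a guarantee of [12].

The P-hardness of linear programming [2], of its approximation [16], and of positive linear programming [18] does not settle the question. Those results require the constraints, or the optimum, to be met exactly. A nearly optimal packing of $n$ pieces satisfies linear equations only to inverse polynomial precision. In the usual encoding of a circuit such an error can double at every layer.

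Feige and Kilian [4], and Kalai, Raz and Rothblum [11], met this difficulty in the study of proof systems. They encode each layer of a computation redundantly, so that errors add from layer to layer. Kalai, Raz and Regev [10] derived hardness results for linear programming in this way, by reductions of quasi-polynomial size. We follow their layer-by-layer plan. Our new ingredient is a fingerprint whose inverse polynomial failure probability can be certified by inspecting only logarithmically many bits at a time. This gives a reduction of polynomial size, which is what P-completeness and a polynomial lower bound in $1/\varepsilon$ require. To our knowledge no such reduction was known.

Our results are the following. In each of them $0<\delta<1$ is an arbitrary constant.

(1) It is P-complete to distinguish $OPT(I)=n/3$ from $LIN(I)>n/3+n^{1-\delta}$, even if all sizes lie in $(1/4,1/2)$ and $C\le n$ (Theorem 2).

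(2) Hence, unless P = NC, no NC algorithm $A$ satisfies $A(I)\le OPT(I)+O(OPT(I)^{1-\delta})$ (Corollary 2).

(3) There is an asymptotic approximation scheme whose parallel time is polynomial in $1/\varepsilon$ and $\log(nC)$. The exponent of $1/\varepsilon$ can be made arbitrarily small exactly when circuit evaluation has parallel time $O(S^\theta)$ for every $\theta>0$ (Theorems 3 and 4).

(4) It is P-hard to approximate packing or covering linear programs with $N$ variables within a factor $1+N^{-\delta}$. The same holds for additive error $N^{-\delta}$ in matrix games with at most $N$ strategies per player and payoffs in $[0,1]$ (Corollary 1). In contrast, for packing and covering programs Luby and Nisan [14] reach any inverse polylogarithmic accuracy in NC.

These results have two limitations. The polynomials in the reduction have very large degree, so we do not determine the best exponent of $1/\varepsilon$. Also, the results concern parallel computation. They leave open the best additive error attainable in sequential polynomial time.

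## 3. Robust Linear Systems

The *defect* of a system $Ax=b$ in nonnegative unknowns is the least possible total violation of its equations. By linear programming duality,

$$\min_{x\ge 0}\|Ax-b\|_1=\max\{\,y\cdot b:\ y^TA\le 0,\ \|y\|_\infty\le 1\,\}.\tag{3.1}$$

A *layered circuit* has wires $c_{t,j}$, where $0\le t\le D$ and $1\le j\le w$. Layer $0$ carries an input $z\in\{0,1\}^w$. For $t\ge1$, each $c_{t,j}$ is a specified Boolean function of two wires of layer $t-1$. The output is $c_{D,1}$. We assume $D\ge1$ and $w=2^h$ with $h\ge3$, and call $S=wD$ the size. Deciding whether the output is $1$ is P-complete under logspace reductions [13, 7]. Indeed, any circuit can be put into this form by inserting gates that copy a wire, and padding.

**Example.** Let each layer have two relevant wires, each the OR of the two in the preceding layer, and let both inputs be $0$. The usual relaxation of $c=a\vee a'$ is $\max(a,a')\le c\le\min(1,a+a')$. Give both wires of layer $t$ the value $2^{t-D}$. All gate constraints hold, the inputs are off by only $2^{-D}$, and the output is $1$ although it should be $0$.

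The next theorem removes this instability. A *sum system* is a system in nonnegative unknowns in which every equation has one of the forms $v=v'+v''$, $v=0$, or $v=1$.

**Theorem 1.** There are an integer constant $c$ and a logspace algorithm that maps a layered circuit of size $S$ and its input $z$ to a sum system with at most $S^c$ equations, such that:

(a) if the output is $1$, the system has a solution in zeros and ones;

(b) if the output is $0$, the defect of the system is at least $S^{-c}$.

We prove Theorem 1 in Section 6. For its applications we need a more regular kind of system.

A *triple system* is a system $Ax=b$, $x\ge0$, with the following properties.

- $A$ is a 0/1 matrix with $q$ columns. Its rows fall into three classes, and each column has exactly one $1$ in each class.
- Row $i$ has $d_i\ge 1$ ones, and $b_i\in\{0,1,2\}$ satisfies $b_i\le d_i$.
- The $b_i$ sum to $q/2$ within each class.

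**Lemma 1.** A sum system with $Q$ equations and defect $\eta$ can be converted in logspace to a triple system with defect at least $\eta/(4Q)$. If the sum system has a 0/1 solution, so does the triple system.

**Proof.** For each occurrence $o$ of an unknown in an equation, introduce two columns $x_o$ and $\bar x_o$. Order the occurrences of each unknown cyclically, and let $o^+$ be the successor of $o$. The rows are as follows.

- Class 1 has the rows $x_o+\bar x_o=1$.
- Class 2 has the rows $\bar x_o+x_{o^+}=1$.
- Class 3 has two rows for each equation. For $v=v'+v''$, with occurrences $o,o',o''$, they are $\bar x_o+x_{o'}+x_{o''}=1$ and $x_o+\bar x_{o'}+\bar x_{o''}=2$. For $v=a$ with $a\in\{0,1\}$, they are $x_o=a$ and $\bar x_o=1-a$.

This is a triple system. A 0/1 solution of the sum system gives one of the triple system by $x_o=v$, $\bar x_o=1-v$.

Conversely, let $x\ge0$ have total violation $\zeta$. Give each unknown $v$ the value of $x_o$ at its first occurrence. Subtracting class 1 rows from class 2 rows along the cycle shows that $|x_o-v|\le\zeta$ at every occurrence of $v$. For a sum equation, the class 1 row of $o$ and the first class 3 row give $|x_o-x_{o'}-x_{o''}|\le\zeta$. So a sum equation is violated by at most $4\zeta$, and an equation $v=a$ by at most $2\zeta$. Hence $\eta\le4Q\zeta$. ∎

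**Corollary 1.** For every fixed $\delta>0$, the following tasks are P-hard.

(a) Approximating $\max\{1\cdot x: Ax\le b,\ x\ge0\}$, or $\min\{1\cdot x: Ax\ge b,\ x\ge0\}$, within a factor $1+N^{-\delta}$. Here $A$ is a 0/1 matrix with $N$ columns and three ones per column, and $b$ has entries in $\{0,1,2\}$.

(b) Approximating within $\pm N^{-\delta}$ the value of a zero-sum game with payoffs in $\{0,\frac12,1\}$ and at most $N$ strategies per player.

**Proof.** Take the triple system given by Theorem 1 and Lemma 1. If $x$ is feasible for either program, then $\|Ax-b\|_1=3\,|1\cdot x-q/2|$. So both optima equal $q/2$ when the circuit outputs $1$. When it outputs $0$, both differ from $q/2$ by at least $S^{-2c}/12$.

For (b), let the maximizer choose a column $j$ and the minimizer a row $i$ with $b_i>0$, with payoff $A_{ij}/b_i$. The value of this game is the reciprocal of the covering optimum.

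In each case the gap is at least $S^{-O(1)}$. Repeating columns changes none of the values. We repeat them until $N$ is a polynomial in $S$ so large that accuracy $N^{-\delta}$ resolves the gap. ∎

## 4. Encoding and Pricing

We now turn a triple system with $\rho$ rows and $q$ columns into a bin-packing instance $I_0$. The pieces are adapted from the Garey–Johnson reductions from three-dimensional matching to 4-partition and 3-partition [6]. We add a dual solution that carries the defect over to $LIN(I_0)$.

### The Pieces

Each type of piece has a *role* and a *label*, both in $\mathbb Z^4$. Let $e_1,\dots,e_4$ be the unit vectors. Number the rows $1,\dots,\rho$, and put $(\kappa_1,\kappa_2,\kappa_3)=(1,1,-2)$. Let $\Lambda$ be the set of vectors $(i,i',0,\omega)$ with $i$ in class 1, $i'$ in class 2 and $\omega\in\{0,1,2\}$.

| Type | Role | Label | Copies |
|---|---|---|---|
| active, for row $i$ of class $k$ | $e_k$ | $i\,e_k+\kappa_k e_4$ | $b_i$ |
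| passive, for row $i$ of class $k$ | $e_k$ | $i\,e_k$ | $d_i-b_i$ |
| column, with ones in rows $i_1,i_2,i_3$ of classes $1,2,3$ | $e_4$ | $-(i_1,i_2,i_3,0)$ | one per column |
| left link, for $\lambda\in\Lambda$ | $-e_1-e_2$ | $-\lambda$ | $q$ |
| right link, for $\lambda\in\Lambda$ | $-e_3-e_4$ | $\lambda$ | $q$ |
| filler | $e_1+e_2+e_3+e_4$ | $0$ | $q\lvert\Lambda\rvert-q$ |

There are $3B$ pieces, where $B=q+q|\Lambda|$. Their roles sum to zero. Their labels also sum to zero: row $i$ has $d_i$ pieces and occurs in $d_i$ columns, the links cancel, and each class has $q/2$ active pieces.

Concatenate role and label to a vector $(v_0,\dots,v_7)$. Its entries have absolute value at most $\rho$. Put $R=3\rho+1$ and $M=R^8$, and give the piece the size

$$s=\frac13+\frac1{12M}\sum_{\ell=0}^7v_\ell R^\ell .$$

All sizes lie in $(1/4,5/12)$ and are multiples of $1/(12M)$. The total size is $B$.

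### The Full Bins

A bin holds at most three pieces, and a full bin holds exactly three. The sum of three vectors has entries of absolute value less than $R$. Therefore three pieces fill a bin if and only if their roles sum to zero and their labels sum to zero.

Suppose a full bin has $a$ left links, $a'$ right links and $f$ fillers. It must then have $a-f$ pieces of each of the roles $e_1,e_2$, and $a'-f$ of each of the roles $e_3,e_4$. Counting its pieces gives $(a-f)+(a'-f)+f=1$, with all three terms nonnegative. So a full bin is of one of three kinds:

- (F1) a class 1 piece, a class 2 piece, and the left link for the sum $\lambda$ of their labels;
- (F2) a right link, a class 3 piece and a column piece, with labels summing to zero;
- (F3) the left and right links for the same $\lambda$, and a filler.

**Lemma 2.** If the triple system has a 0/1 solution $x$, then $OPT(I_0)=B$.

**Proof.** Give each column $j$ one piece from each of its three rows, active if $x_j=1$ and passive if $x_j=0$. Since $Ax=b$, this uses every row piece once. In both cases the three labels and the label of the column sum to zero. So these four pieces and one pair of links fill a bin of kind (F1) and a bin of kind (F2). The $q$ columns use $q$ pairs of links in all. The remaining $q|\Lambda|-q$ pairs go with the fillers. All bins are full. ∎

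### The Prices

Suppose nonnegative prices are put on the types so that no feasible bin pattern costs more than $1$. By weak duality, the total price of the pieces is then a lower bound on $LIN$.

**Lemma 3.** If the triple system has defect $\zeta$, then $LIN(I_0)\ge B+\zeta/(72M)$.

**Proof.** Let $y$ attain the maximum in (3.1). Define $\varphi$ on types as follows.

- The active type of row $i$ gets $y_i$.
- Passive types, column types and fillers get $0$.
- For $\lambda\in\Lambda$, let $m_\lambda$ be the largest value of $\varphi(a)+\varphi(a')$ over types $a$ of class 1 and $a'$ of class 2 whose labels sum to $\lambda$. Types with no copies are included, so such a pair exists. The right link for $\lambda$ gets $m_\lambda$, and the left link gets $-m_\lambda$.

Then $|\varphi|\le2$, and $\varphi$ sums to $y\cdot b=\zeta$ over all pieces.

We claim that $\varphi$ has nonpositive sum on every full bin. For (F1) and (F3) this is immediate from the definition. For (F2), replace the right link by a pair $a,a'$ attaining $m_\lambda$. This preserves the sum of the labels and the sum of $\varphi$. The first three label coordinates now show that the three row types belong to the three rows of the column, say column $j$. The fourth shows that they are all active or all passive, because no nonempty proper subfamily of $1,1,-2$ sums to zero. The sum of $\varphi$ is therefore either $(y^TA)_j\le0$ or $0$.

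Give a piece of size $s$ the price $s+\varphi/(72M)$. Every price lies in $(0,1/2)$, so a pattern of at most two pieces costs less than $1$. A full bin costs at most $1$ by the claim. Any other feasible triple has size at most $1-1/(12M)$, and its price exceeds its size by at most $6/(72M)=1/(12M)$. So the prices are feasible. Their total is $B+\zeta/(72M)$. ∎

## 5. The Reduction and a Parallel Algorithm

The reduction takes a layered circuit and its input, and has a constant parameter $0<\delta<1$.

**REDUCTION**

1. Build the sum system of Theorem 1.
2. Convert it to a triple system by Lemma 1.
3. Build the instance $I_0$ of Section 4, and put $G=288\,MS^{2c}$.
4. Output the instance $I$ consisting of $\mu=(4BG)^{\lceil1/\delta\rceil}$ copies of $I_0$.

**Theorem 2.** For every fixed $0<\delta<1$, distinguishing $OPT(I)=n/3$ from $LIN(I)>n/3+n^{1-\delta}$ is P-complete under logspace reductions. This remains true when all sizes lie in $(1/4,1/2)$ and $C\le n$.

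**Proof.** Theorem 1 of [12] gives a polynomial-time algorithm that finds a basic feasible solution of the configuration program with cost at most $LIN(I)+1$. This separates the two cases. For hardness we check the following.

(i) The numbers $B$, $M$, $G$ and $\mu$ are polynomial in $S$, and every step runs in logspace.

(ii) The instance has $n=3\mu B$ pieces, and $C=12M\le n$.

(iii) If the circuit outputs $1$, then Lemma 2 gives a packing into $\mu B$ full bins. So $OPT(I)=n/3$.

(iv) If it outputs $0$, the triple system has defect at least $S^{-2c}/4$. Lemma 3 gives $LIN(I)=\mu\,LIN(I_0)\ge n/3+\mu/G$.

(v) Since $n^\delta\ge\mu^\delta\ge4BG$, we have $n^{1-\delta}\le3\mu B/(4BG)<\mu/G$. ∎

**Corollary 2.** Suppose that an NC algorithm $A$ satisfies $A(I)\le OPT(I)+O(OPT(I)^{1-\delta})$ for some $0<\delta<1$. Then P = NC.

**Proof.** Use the reduction with parameter $\delta/2$, padding the circuit so that $n$ exceeds a suitable constant. The circuit outputs $1$ if and only if $A(I)\le n/3+n^{1-\delta/2}$. ∎

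Three pieces per bin are needed for hardness. If all sizes exceed $1/3$, an optimal packing forms as many pairs as possible. One can form $k$ pairs exactly when the $2k$ smallest pieces can be paired smallest with largest, and all values of $k$ can be tested in parallel.

We next record an upper bound. It is a direct parallel implementation of the ideas of [5] and [12]. The input is an instance $I$ and a number $\varepsilon\le1/2$ whose reciprocal is an integer.

**ALGORITHM**

1. Call a piece *large* if its size is at least $\varepsilon$. Let there be $n'$ large pieces. If $n'=0$, go to Step 5. Otherwise sort them in nonincreasing order and cut the list into groups of $k=\lceil\varepsilon^2n'\rceil$.
2. Give a separate bin to each piece of the first group, and to each piece of the last group if it is incomplete. Form $I_1$ by taking the largest piece of every other group.
3. Using [12], find a basic solution $x$ for $I_1$ of cost at most $LIN(I_1)+1$.
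4. Open $\lceil kx_j\rceil$ bins with pattern $j$, and distribute the remaining large pieces to their slots.
5. Append $n$ empty bins. To a bin with free space $f$ assign a half-open interval of length $\max(0,f-\varepsilon)$. Lay these intervals end to end from the origin, and do the same with the small pieces. Put each small piece into the bin whose interval contains its left endpoint. Discard empty bins.

**Theorem 3.** The algorithm uses at most $(1+3\varepsilon)\,OPT(I)+\varepsilon^{-2}+3$ bins. Its parallel time is polynomial in $1/\varepsilon$ and $\log(nC)$.

**Proof.** Each piece of $I_1$ is no larger than any piece of the preceding group. Hence $k\,LIN(I_1)\le OPT(I)$. The instance $I_1$ has at most $\varepsilon^{-2}$ pieces, so $x$ has at most $\varepsilon^{-2}$ nonzero entries. Steps 2 and 4 therefore open at most $OPT(I)+3k+\varepsilon^{-2}$ bins. Moreover $k\le\varepsilon\,OPT(I)+1$.

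In Step 5, the small pieces put into a bin exceed the length of its interval by less than $\varepsilon$, so they fit. Suppose the last nonempty bin is an appended one and has number $\ell$. The small pieces then cover the first $\ell-1$ intervals. So the total size of all pieces is at least $(\ell-1)(1-\varepsilon)$, and $\ell\le(1+2\varepsilon)OPT(I)+1$.

Step 3 takes sequential time polynomial in $1/\varepsilon$ and $\log C$. The other steps need only sorting, arithmetic and prefix sums. They take parallel time polylogarithmic in $nC/\varepsilon$. ∎

Say that a parallel scheme *has exponent* $\theta$ if, for some constant $a$, it uses at most $(1+\varepsilon)OPT(I)+O(\varepsilon^{-a})$ bins and runs in time $O(\varepsilon^{-\theta}\log^a(2nC))$. Its number of processors must be polynomial in $n$, $1/\varepsilon$ and $\log C$.

**Theorem 4.** The following statements are equivalent.

(a) For every $\theta>0$, bin packing has a parallel scheme with exponent $\theta$.

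(b) For every $\theta>0$, Boolean circuits of size $S$ can be evaluated in parallel time $O(S^\theta)$.

The equivalence also holds if (a) is restricted to instances with $C\le n$.

**Proof.** Assume (a) for instances with $C\le n$. Layering increases the size of a circuit only polynomially, so it suffices to evaluate layered circuits. Perform Steps 1–3 of the reduction and put $\varepsilon=1/(2BG)$. Then $1/\varepsilon\le S^{c'}$ for an absolute constant $c'$.

Run the scheme on $\mu$ copies of $I_0$. Choose $\mu\ge C$ polynomial in $S$ and so large that $\mu/(2G)$ exceeds the additive term of the scheme. If the circuit outputs $1$, the scheme uses fewer than $\mu B+\mu/G$ bins. If it outputs $0$, every packing uses at least that many. The total parallel time is $S^{c'\theta}\log^{O(1)}S$. Since $\theta$ is arbitrary, (b) follows.

Assume (b), and run the algorithm with $\varepsilon/3$ in place of $\varepsilon$. Step 3 is computed by a logspace-constructible circuit of size at most $(\varepsilon^{-1}\log_2(2C))^{c''}$, for a constant $c''$. Evaluate all its output bits simultaneously, using (b) with exponent $\theta/c''$. This gives (a). ∎

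## 6. A Robust System for Circuit Evaluation

This section proves Theorem 1. The unknowns will describe joint distributions of small sets of wires, as in the relaxations of Sherali and Adams [17]. We first attach fingerprints to every layer. We then show that a correct fingerprint on one layer forces a correct fingerprint on the next, up to a small additive loss.

Put $T=128\lceil\log_2S\rceil$. Since $S\ge w\ge8$, we have

$$T\ge8h\qquad\text{and}\qquad e^{-T/32}\le\frac1{32\,TS}.\tag{6.1}$$

### Fingerprints

We enlarge the circuit by auxiliary wires. A *rule* is a relation among a few wires. Every gate is a rule. We add a wire $o$ with the rule $o=0$. All sums of wires are taken modulo $2$.

A *seed* is a sequence $r=(r_1,\dots,r_T)$ with $r_\tau\in\{0,1\}^8$. Fix a layer $t$ and a seed $r$. For each step $0\le\tau\le T$ and each *level* $\ell\ge0$ we define a list $X(\tau,\ell)$ of $2^\ell$ wires.

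- $X(0,h)$ is layer $t$. Every other list of step $0$ consists of copies of $o$. So does every list of level $0$ or of level above $h+T$.
- For $\tau\ge1$ and $1\le\ell\le h+T$, the first half of $X(\tau,\ell)$ is the list $X(\tau-1,\ell-1)$. To form the second half, cut $X(\tau-1,\ell+2)$ into $2^{\ell-1}$ consecutive *blocks* of eight entries. Each block yields one new wire, with the rule that it equals the inner product of $r_\tau$ and the block.

A wire created at step $\tau$ is named by $t$, by its position, and by the prefix $(r_1,\dots,r_\tau)$. Thus seeds with a common prefix share their wires up to that step.

The *fingerprint* $F(t,r)$ is the set of wires that occur in $X(\tau,1)$ or $X(\tau,2)$ for some $1\le\tau\le T$. It has at most $6T$ members.

Each step sends a compressed version of a list two levels down and an unchanged copy one level up. Compressing a block hides an error in it with probability $1/2$. The error then survives in the copy, and the next step tries again. Since the downward move is the longer one, an error tends to drift down into the fingerprint.

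Each $f\in F(t,r)$ computes a linear form $\sum_j\lambda_j(f)\,c_{t,j}$. We add its running sums as further wires $f_1,\dots,f_{w-1}$. With $f_0=o$ and $f_w=f$, their rules are

$$f_j=f_{j-1}+\lambda_j(f)\,c_{t,j}\qquad(1\le j\le w).$$

We count $c_{t,j}$ among the wires of this rule even when its coefficient is zero.

On the input $z$, every wire has a *true value*. The true values satisfy all the rules.

### Trails

Fix $t$, $r$, an index $j$, and a binary string $\sigma$ of length at most $T$. A token starts at entry $j$ of $X(0,h)$.

Suppose that before step $\tau\le|\sigma|$ the token is in a list of level $\ell\ge3$. Its *probe* at this step is the new wire of $X(\tau,\ell-2)$ computed from the block containing the token. If $\sigma_\tau=1$, the token moves to the probe. If $\sigma_\tau=0$, it moves to the copy of its entry in $X(\tau,\ell+1)$, which holds the same wire. The token stops when it reaches level $1$ or $2$. It is then on a wire of $F(t,r)$.

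Call $\sigma$ *live* if the token has not stopped after $|\sigma|$ steps. This property does not depend on $t$, $r$ or $j$. A live string of length $T$ with $k$ ones satisfies $h+T-3k\ge3$, so $k\le3T/8$ by (6.1). Hoeffding's inequality gives

$$\#\{\text{live strings of length }T\}\le2^Te^{-T/32}.\tag{6.2}$$

For $|\sigma|=T$, the *trail* of $(t,j,r,\sigma)$ consists of $c_{t,j}$ and the wires of all blocks and probes met by the token. It has at most $9T+1$ members.

### The System

A *basic set* is a fingerprint, a trail, or the set of wires of a rule. A *view* is any subset of the union of two basic sets. An assignment of bits to a view $V$ is *legal* if it satisfies every rule whose wires all lie in $V$.

There is an unknown $p(V,\alpha)\ge0$ for every view $V$ and every assignment $\alpha$ to $V$. The equations are:

(i) $p(\emptyset)=1$, for the empty assignment;

(ii) $p(V\setminus\{f\},\alpha)=p(V,\alpha0)+p(V,\alpha1)$ for all $V$, $f\in V$ and $\alpha$, where $\alpha0$ and $\alpha1$ are the two extensions of $\alpha$ to $f$;

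(iii) $p(V,\alpha)=0$ whenever $\alpha$ is illegal;

(iv) $p(\{c_{0,j}\},1)=z_j$ and $p(\{c_{0,j}\},0)=1-z_j$ for all $j$;

(v) $p(\{c_{D,1}\},0)=0$.

This is a sum system. Suppose the circuit outputs $1$. Put $p(V,\alpha)=1$ when $\alpha$ gives the true values, and $p(V,\alpha)=0$ otherwise. This solves the system and proves part (a) of Theorem 1.

### Reasoning with an Approximate Solution

Fix any $p\ge0$, and let $\eta$ be its total violation of (i)–(v). An *event* is a 0/1-valued function $\Phi$ of the wires such that the set $V(\Phi)$ of wires on which it depends is a view. Define

$$P(\Phi)=\sum_\alpha\Phi(\alpha)\,p(V(\Phi),\alpha).$$

Then $P(\Phi)\ge0$, $P(0)=0$ and $|P(1)-1|\le\eta$. We do not assume that $P$ comes from a distribution on all the wires. We use it only through the following lemma and equations (iv) and (v).

**Lemma 4.** Let $\Phi_1,\dots,\Phi_k$ depend only on the wires of one view $V$, and let $a_1,\dots,a_k$ be real numbers. If $\sum_ia_i\Phi_i\ge0$ at every legal assignment to $V$, then

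$$\sum_ia_iP(\Phi_i)\ge-\eta\sum_i|a_i| .$$

**Proof.** Let $\eta'$ and $\eta''$ be the total violations of (ii) and of (iii). Put $P_V(\Phi)=\sum_\alpha\Phi(\alpha)p(V,\alpha)$. Remove the wires of $V\setminus V(\Phi)$ one at a time. Each removal changes this sum by at most the violation of the corresponding equations (ii), and different removals use different equations. Hence $|P_V(\Phi)-P(\Phi)|\le\eta'$.

Illegal assignments to $V$ have total weight at most $\eta''$. So $\sum_ia_iP_V(\Phi_i)\ge-\eta''\sum_i|a_i|$. Finally, $\eta'+\eta''\le\eta$. ∎

We call $\eta\sum_i|a_i|$ the *cost* of using the inequality.

For a wire $f$, let $W(f)$ be the event that $f$ is *wrong*, that is, differs from its true value. Let $E(t,r)$ be the event that no wire of $F(t,r)$ is wrong. The true values of these wires occur only in the analysis; the reduction never computes them. We write $\operatorname{avg}_r$ for the average over all seeds, and put

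$$\beta=e^{-T/32}+12\cdot2^T\eta .$$

### A Correct Fingerprint Rarely Hides a Wrong Wire

**Lemma 5.** For all $t$ and $j$, $\ \operatorname{avg}_rP\big(E(t,r)\,W(c_{t,j})\big)\le\beta$.

**Proof.** Consider strings $\sigma$ of length at most $T$ all of whose proper prefixes are live. Let $K(r,\sigma)$ be the event that $c_{t,j}$ is wrong and that, for each $\tau\le|\sigma|$, the probe at step $\tau$ is wrong exactly when $\sigma_\tau=1$. This event involves only the first $|\sigma|$ entries of $r$. When it holds, the token ends on a wrong wire: at each step it either stays on the same wire or moves to a wrong probe.

We first show by induction on $|\sigma|$ that

$$\operatorname{avg}_rP(K(r,\sigma))\le2^{-|\sigma|}+7\eta.\tag{6.3}$$

For the empty string, $P(W(c_{t,j}))\le P(1)+2\eta\le1+3\eta$.

Now let $\sigma$ be live of length $\tau<T$, let $b$ be a bit, and fix $r_1,\dots,r_\tau$. These determine the block containing the token. Let $\xi\in\{0,1\}^8$ indicate which entries of that block are wrong. For $u\in\{0,1\}^8$, let $\Psi_u$ be the event that $K(r,\sigma)$ holds and $u\cdot\xi=b$ modulo $2$.

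Take $r_{\tau+1}=u$. A legal assignment and the true values both satisfy the rule of the next probe. So the probe is wrong exactly when $u\cdot\xi=1$. Hence $K(r,\sigma b)=\Psi_u$ at the legal assignments to any trail of $(t,j,r)$ whose string extends $\sigma$. This identity has cost $2\eta$.

When $K(r,\sigma)$ holds, $\xi\ne0$. Therefore

$$2^{-8}\sum_u\Psi_u=\tfrac12K(r,\sigma)$$

identically. All these events depend only on $c_{t,j}$, the first $\tau$ probes and the current block, which lie in one view. This identity has cost $\frac32\eta$. Combining the two identities and averaging over the seed,

$$\operatorname{avg}_rP(K(r,\sigma b))\le\tfrac12\operatorname{avg}_rP(K(r,\sigma))+\tfrac72\eta ,$$

which proves (6.3).

Next fix $r$ and write $E=E(t,r)$. For every live $\sigma$ of length less than $T$,

$$E\,K(r,\sigma)=E\,K(r,\sigma0)+E\,K(r,\sigma1).$$

These events lie in the union of a fingerprint and a trail, so the identity has cost $3\eta$. If $\sigma b$ is not live, then $K(r,\sigma b)$ puts the token on a wrong wire of the fingerprint. In that case $E\,K(r,\sigma b)$ is identically zero.

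Start from the empty string and apply these identities, of which there are fewer than $2^T$. Then drop the factor $E$ from each remaining term, at cost $2\eta$ per term. We obtain

$$P\big(E\,W(c_{t,j})\big)\le\sum_{\sigma\text{ live},\ |\sigma|=T}P(K(r,\sigma))+5\cdot2^T\eta .$$

Average over $r$ and apply (6.3) and (6.2). ∎

### From One Layer to the Next

**Lemma 6.** Let $\Phi$ be the constant event $1$ or, if $t\ge1$, an event $E(t-1,r)$. For every seed $r'$,

$$P(\Phi)\le P(E(t,r'))+6T\sum_{j=1}^wP\big(\Phi\,W(c_{t,j})\big)+20\,Tw\,\eta .$$

**Proof.** The inequality

$$\Phi\le E(t,r')+\sum_{f\in F(t,r')}\Phi\,W(f)$$

involves at most two fingerprints. Its cost is at most $(6T+2)\eta$.

Fix $f\in F(t,r')$. If a running sum obeys its rule and is wrong, one of the other two wires of that rule is wrong. So at legal assignments

$$\Phi\,W(f_j)\le\Phi\,W(f_{j-1})+\Phi\,W(c_{t,j})\qquad\text{and}\qquad\Phi\,W(o)\le0 .$$

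Each of these inequalities involves at most one fingerprint and one rule. Adding them over $j$ gives

$$P(\Phi\,W(f))\le\sum_jP(\Phi\,W(c_{t,j}))+(3w+1)\eta .$$

There are at most $6T$ choices of $f$. The total cost is at most $(18Tw+12T+2)\eta\le20Tw\eta$. ∎

We can now prove part (b) of Theorem 1. Suppose the circuit outputs $0$, and put $g_t=\operatorname{avg}_rP(E(t,r))$.

*The first layer.* By (iv), $P(W(c_{0,j}))\le\eta$ for every $j$. Lemma 6 with $\Phi=1$ gives

$$g_0\ge1-27\,Tw\,\eta .$$

*The later layers.* Let $t\ge1$, and let $a,a'$ be the wires that feed the gate $c_{t,j}$. With $\Phi=E(t-1,r)$, we have

$$\Phi\,W(c_{t,j})\le\Phi\,W(a)+\Phi\,W(a')$$

at the legal assignments to the fingerprint together with the gate. By Lemmas 4 and 5,

$$\operatorname{avg}_rP\big(E(t-1,r)\,W(c_{t,j})\big)\le2\beta+3\eta .$$

Averaging Lemma 6 over $r$ and $r'$ now gives

$$g_{t-1}\le g_t+12\,Tw\,\beta+38\,Tw\,\eta .$$

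The loss at this layer does not depend on the loss at earlier layers. This is what fails in the Example of Section 3.

*The last layer.* Let $Z$ be the event $c_{D,1}=0$. By (v), $P(Z)\le\eta$. Since the true output is $0$,

$$E(D,r)\le E(D,r)\,W(c_{D,1})+Z .$$

Lemmas 4 and 5 give $g_D\le\beta+4\eta$.

Chain the three estimates, and use $S=wD$ and $\beta\ge24\eta$:

$$1\le TS\,(13\beta+69\eta)\le16\,TS\,\beta .$$

By (6.1) and the definition of $\beta$, this forces

$$\eta\ge\frac1{384\,TS\,2^T}.$$

Since $2^T\le(2S)^{128}$, the defect is at least $S^{-O(1)}$.

### Size and Space

There are $2^{O(T)}$ wires, rules and basic sets. A view has at most $18T+2$ wires. Hence there are $2^{O(T)}=S^{O(1)}$ unknowns and equations. It remains to generate them in space $O(T)=O(\log S)$.

A seed, a position in a list and a wire name each take $O(T)$ bits. The wire at a position is found by tracing copies backwards. The members of a trail are produced one at a time by moving the token.

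An entry of a list feeds at most two entries of the next step, its copy and one new wire. So at most $2^T$ paths of any given length start at entry $j$ of $X(0,h)$. The coefficient $\lambda_j(f)$ is the parity of the number of those paths that end at a fixed entry holding $f$ and use only seed bits equal to $1$. These paths can be enumerated in space $O(T)$.

A view is described by two basic sets and a mask of $O(T)$ bits. Whether two descriptions give the same set can be tested one wire at a time, so each view can be named by its first description. An assignment takes $O(T)$ further bits, listed in the order of the wire names. Its legality is tested by running through the rules.

Thus all the equations can be written in logspace. Taking $c$ large enough for both the size bound and the defect bound completes the proof of Theorem 1. ∎
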